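\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Af}{\mathbb A}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\LL}{\mathbb L}
\newcommand{\ep}{\varepsilon}

\title{Full Identifiability of Product of Experts Models:\\ the Exact Number of Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a product of experts, each of several independent latent variables contributes one factor to the probability that a binary observable equals $1$. Gordon, Kant, Ma, Schulman and Staicu showed that, for $\ell$ binary latents with unknown priors, $4\ell+1$ conditionally iid observables determine a generic model up to finitely many possibilities. A later dimension theorem of Antolini, Mont\'ufar and Oneto lowers this to $2\ell+1$. Neither result gives uniqueness.

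We prove: (a) With $2\ell+2$ observables, a generic model is determined uniquely up to its symmetries. (b) With $2\ell+1$ observables, there are at least $2^{\lfloor \ell/2\rfloor}$ solutions on an open set of models. So $2\ell+2$ is the exact threshold for every $\ell\ge2$. (c) For two or more latents with arbitrary finite ranges, the threshold is again the number of parameters plus one, and the number of latents and the sizes of their ranges are identified as well. The proof is an induction in which one latent state is sent to infinity.
\end{abstract}

\section{Introduction}

\paragraph{Product of experts models.}
A product of experts builds a complicated distribution by multiplying simple ones~\cite{Hinton}. We consider the directed version studied by Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS}, and allow the latents to have any finite ranges. There are independent latent variables $U_1,\dots,U_\ell$, where $U_j\in\{0,\dots,r_j\}$, $r_j\ge1$, and $\Pr(U_j=u)=\pi_{ju}$. Given the latents, the binary observables $X_1,\dots,X_n$ are iid with
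\[
\Pr(X_i=1\mid U_1=u_1,\dots,U_\ell=u_\ell)=\prod_{j=1}^\ell\alpha_{j,u_j},\qquad \alpha_{ju}\in[0,1].
\]
Knowing the distribution of $(X_1,\dots,X_n)$ is the same as knowing the moments
\begin{equation}\label{moments}
\mu_t=\Pr(X_1=\dots=X_t=1)=\prod_{j=1}^\ell\sum_{u=0}^{r_j}\pi_{ju}\alpha_{ju}^t,\qquad t\le n.
\end{equation}
The \emph{size} of the model is $K=r_1+\dots+r_\ell$, and its \emph{shape} is the partition $\kappa$ of $K$ with parts $r_j$. For binary latents, $K=\ell$.

The moments do not change if we reorder the latents, relabel the states of a latent, or replace each $\alpha_{ju}$ by $\lambda_j\alpha_{ju}$ with $\prod_j\lambda_j=1$. Models related by these symmetries are \emph{equivalent}. Up to equivalence there are $2K+1$ degrees of freedom.

\paragraph{Local and full identifiability.}
As in~\cite{GKMSS}, \emph{local} identifiability means that the moments of a generic model are produced by finitely many equivalence classes, and \emph{full} identifiability means that they are produced by only one. The theorem of~\cite{GKMSS} for general priors is that binary latents are locally identifiable from $4\ell+1$ observables. Full identifiability and non-binary latents are both among the open questions of that paper. To our knowledge, the only available bound for full identifiability has been exponential in $\ell$. It comes from merging the latents into one variable and solving a mixture problem with $2\prod_j(r_j+1)-1$ moments~\cite{Blischke}.

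We determine the exact number of observables for every shape. Our results are:

\medskip\noindent
\emph{Theorem~\ref{thm:upper}: A generic model of size $K$ is fully identified by $2K+2$ observables. It is unique among all models of all shapes of size at most $K$.}

\medskip\noindent
\emph{Theorem~\ref{thm:lower}: For every shape with $\ell\ge2$, $2K+1$ observables leave at least $2^{\lfloor\ell/2\rfloor}$ inequivalent solutions on a nonempty open set of models.}

\medskip\noindent
Thus the threshold is $2K+2$ whenever $\ell\ge2$. For $\ell=1$ it is classically $2K+1$. Genericity cannot be dropped: Theorem~\ref{thm:worst} gives, for every even $\ell$, two inequivalent binary models that agree on $3\ell$ observables. The uniform-prior models, treated separately in~\cite{GKMSS}, form a set of measure zero here, and we make no claim about them.

\paragraph{Related work: Hadamard products of secant varieties.}
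Cueto, Morton and Sturmfels~\cite{CMS} described restricted Boltzmann machines as Hadamard (entrywise) products of secant varieties and studied them tropically. In that language, \eqref{moments} parametrizes a Hadamard product of secant varieties of the rational normal curve. The closest work to ours is by Antolini, Mont\'ufar and Oneto~\cite[Section 4]{AMO}, whose dimension bound for such products implies local identifiability from $2K+1$ observables. We rederive that fact in Corollary~\ref{cor:local} and do not claim it as new. Their Question~C asks whether these products are generically identifiable. Our results answer it for rational normal curves.

Oneto and Vannieuwenhoven~\cite{OV} prove uniqueness of Hadamard decompositions of tensors under a Kruskal-type bound, with genericity assumptions that exclude identically distributed observables. For additive decompositions there are general theorems that derive uniqueness from dimension counts~\cite{CM,MM}. They concern linear spans and do not apply directly to products.

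Our tools are standard. Placing an atom at infinity is an old device in the moment problem~\cite{KS}, and Puiseux series and initial forms are basic to tropical geometry~\cite{MS}. The main step is to show that when one state of the true model goes to infinity, every competing factorization degenerates in the same way. The obstacle is that two competing factors might diverge in opposite directions and cancel. With one spare observable the moments satisfy a polynomial equation, and we show that such cancellation would make the equation of a smaller model homogeneous for weights that it does not admit.

\section{Identifying models with $2K+2$ observables}

\subsection{Preliminaries}

\paragraph{The model.}
We first remove the continuous symmetries. A \emph{geometric sequence} is a sequence $ca^t$ with $c,a\ne0$. A \emph{factor of order $r$} is a sequence $1+\sum_{u=1}^rc_ua_u^t$, with arbitrary $c_u,a_u$ and with $0^0=1$. A \emph{parameter of shape $\kappa$} is a point $\theta=(c_0,a_0,(c_{ju},a_{ju})_{j,u})\in\Af^{2K+2}$. Put
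\[
\Phi_\kappa^n(\theta)=(z_0,\dots,z_n),\qquad z_t=c_0a_0^t\prod_{j=1}^\ell f_j(t),\qquad f_j(t)=1+\sum_{u=1}^{r_j}c_{ju}a_{ju}^t .
\]
The empty shape, with $K=0$, is allowed. In any model with $\mu_1>0$ we can label the states so that every $\pi_{j0}\alpha_{j0}$ is positive. Then $z_t=\mu_t$ for
\begin{equation}\label{coords}
c_0=\prod_j\pi_{j0},\qquad a_0=\prod_j\alpha_{j0},\qquad c_{ju}=\frac{\pi_{ju}}{\pi_{j0}},\qquad a_{ju}=\frac{\alpha_{ju}}{\alpha_{j0}}.
\end{equation}

\paragraph{Symmetries of the model.}
The \emph{normalization} of a sequence $y$ with $y_0y_1\neq0$ is $\hat y_t=y_ty_0^{t-1}/y_1^t$. It is multiplicative, sends geometric sequences to the all-ones sequence, and has $\hat y_0=\hat y_1=1$. Two parameters are \emph{equivalent} if they have the same shape, the same nonzero $z_0,z_1$, and the same multiset of normalized factors $\hat f_j$.

By the Vandermonde determinant, two normalized factors of order at most $r$ that agree for $t\le2r+1$ agree for all $t$. Suppose $\theta$ is \emph{nondegenerate}: its coordinates are nonzero, and $1,a_{j1},\dots,a_{jr_j}$ are distinct for each $j$. Then a factor with the same normalization as $f_j$ has order at least $r_j$. So an equivalence with $\theta$ matches factors of equal order, and matches their terms one to one. For models, this is the equivalence defined in the introduction.

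This section proves the following.

\begin{theorem}\label{thm:upper}
Fix a shape $\kappa$ of size $K\ge1$. Every model $\mathcal M$ of shape $\kappa$ outside a proper algebraic subset has the following property. Any model of size at most $K$, of any shape, with the same moments $\mu_1,\dots,\mu_{2K+2}$ as $\mathcal M$ is equivalent to $\mathcal M$.
\end{theorem}

\paragraph{Generic points.}
All varieties are defined over $\Qb$, and points have coordinates in an algebraically closed extension field. A point of an irreducible variety is \emph{generic} if it lies on no proper subvariety over $\Qb$. Equivalently, its transcendence degree over $\Qb$ is the dimension of the variety. A constructible set over $\Qb$ either contains every generic point, over every such field, or lies in a proper subvariety. By Chevalley's theorem, images of constructible sets are constructible. In particular, a generic point lies in the image of every dominant morphism.

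\paragraph{Linear recurrences.}
For $r\ge0$ and $n\ge\max(r,1)$, let $E_r^n$ be the set of $(y_0,\dots,y_n)$ with $y_0=y_1=1$ that satisfy
\begin{equation}\label{rec}
q_0y_t+q_1y_{t+1}+\dots+q_{r+1}y_{t+r+1}=0\qquad(0\le t\le n-r-1)
\end{equation}
for some nonzero vector $q$.

\begin{lemma}\label{lem:E}
$E_r^n$ is an irreducible closed variety of dimension at most $2r$. The normalized factors of order $r$, truncated at $t=n$, form a dense subset of it.
\end{lemma}
\begin{proof}
Let $S$ be defined in the same way without the condition $y_0=y_1=1$. The $n-r$ equations \eqref{rec} are independent for each $q\ne0$, so the pairs $([q],y)$ form a vector bundle of rank $r+1$ over $\mathbb P^{r+1}$. Its projection $S$ is therefore closed and irreducible, of dimension at most $2r+2$. It contains every factor of order $r$. On a dense subset of the bundle, $\sum q_kT^k$ has $r+1$ distinct nonzero roots and $y$ is a sum of $r+1$ geometric sequences. Finally, $S$ is stable under multiplication by geometric sequences, so normalization identifies $S\cap\{y_0y_1\ne0\}$ with $E_r^n\times(\Af^1\setminus0)^2$.
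\end{proof}

\subsection{Adding a state at infinity}

A \emph{predecessor} of $\kappa$ is a shape $\kappa^-$ obtained by lowering one part by one, and deleting it if it becomes $0$. Number the parts so that the lowered one is $r_1$. Let $\xi$ be a parameter of shape $\kappa^-$ with factors $f_1,\dots,f_\ell$, where $f_1\equiv1$ if $r_1=1$. Write $g(t)=c_0a_0^t\prod_{j\ge2}f_j(t)$.

Fix $n\ge3$. For $\ep\ne0$, let $\langle\xi,c,\ep\rangle$ be the parameter of shape $\kappa$ obtained by adding to $f_1$ a term with coefficient $c\ep^{n-1}$ and ratio $1/\ep$. Its image is
\begin{equation}\label{added}
z_t=g(t)\bigl(f_1(t)+c\,\ep^{\,n-1-t}\bigr).
\end{equation}
As $\ep\to0$, the new term disappears from all but the last two coordinates. Define
\[
\Psi(\xi,c,\ep)=(z_0,\dots,z_{n-1},1/z_n).
\]

\begin{lemma}\label{lem:infty}
Suppose $c\,g(n-1)g(n)\ne0$. Then the rational map $\Psi$ is regular at $(\xi,c,0)$, with value
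\[
\bigl(\Phi^{n-2}_{\kappa^-}(\xi),\ g(n-1)(f_1(n-1)+c),\ 0\bigr).
\]
If the Jacobian of $\Phi^{n-2}_{\kappa^-}$ has full column rank at $\xi$, then so does that of $\Psi$ at $(\xi,c,0)$.
\end{lemma}
\begin{proof}
The coordinates $z_0,\dots,z_{n-1}$ are polynomials, and
\begin{equation}\label{last}
\frac1{z_n}=\frac{\ep}{g(n)\,(c+\ep f_1(n))}.
\end{equation}
Order the rows as $1/z_n$, $(z_0,\dots,z_{n-2})$, $z_{n-1}$, and the columns as $\ep,\xi,c$. At $\ep=0$ the Jacobian is block lower triangular, with diagonal blocks $1/(c\,g(n))$, the Jacobian of $\Phi^{n-2}_{\kappa^-}$, and $g(n-1)$.
\end{proof}

\begin{corollary}[cf.~\cite{AMO}]\label{cor:local}
The Jacobian of $\Phi_\kappa^{2K+1}$ is generically nonsingular.
\end{corollary}
\begin{proof}
For $K=0$ the map is $(c_0,c_0a_0)$. For the inductive step, apply Lemma~\ref{lem:infty} with $n=2K+1$ and move to a nearby point with $\ep\ne0$.
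\end{proof}

\subsection{The moment hypersurface}

For the rest of this section $n=2K+2$. By Corollary~\ref{cor:local}, the closure of the image of $\Phi^n_\kappa$ is an irreducible hypersurface $Y_\kappa\subset\Af^{n+1}$. Let $F_\kappa\in\Qb[z_0,\dots,z_n]$ be its irreducible equation. Let $F_\kappa^*$ be the sum of the terms of $F_\kappa$ that have the largest degree in $z_n$. For a predecessor $\kappa^-$, the hypersurface $Y_{\kappa^-}$ has dimension $2K$ and lives in the coordinates $z_0,\dots,z_{n-2}$.

Let $\LL=\bigcup_N\CC((s^{1/N}))$ be the algebraically closed field of Puiseux series. The valuation $v(x)$ is the lowest exponent of $s$ in $x$, and the \emph{leading coefficient} of $x$ is the coefficient of that power. We set $v(0)=\infty$. If $v(x)\ge0$, the \emph{residue} $\bar x$ is the constant term.

\paragraph{The test point.}
Given a predecessor $\kappa^-$, choose complex $\xi,c,d$ whose coordinates are algebraically independent. The \emph{test parameter} is $\langle\xi,c,d\cdot s\rangle$, and the \emph{test point} is its image $z\in Y_\kappa(\LL)$. Both are generic. By \eqref{added},
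\begin{equation}\label{vals}
v(z_0)=\dots=v(z_{n-1})=0,\qquad v(z_n)=-1,
\end{equation}
and the vector of leading coefficients of $z$ is
\[
\zeta=\bigl(\Phi^{n-2}_{\kappa^-}(\xi),\ g(n-1)(f_1(n-1)+c),\ g(n)\,c/d\bigr).
\]
We record two facts.
\begin{itemize}
\item[(A)] If a point of $Y_\kappa(\LL)$ has the valuations \eqref{vals}, then $F_\kappa^*$ vanishes at its vector of leading coefficients. Indeed, if $D$ is the degree of $F_\kappa$ in $z_n$, this value is the coefficient of $s^{-D}$ in the equation $F_\kappa=0$.
\item[(B)] A polynomial over $\Qb$ that vanishes at $\zeta$ is divisible by $F_{\kappa^-}$. Indeed, $\zeta$ is a generic point of $Y_{\kappa^-}\times\Af^2$.
\end{itemize}
Together they show that $F_{\kappa^-}$ divides $F_\kappa^*$.

For $w\in\mathbb Q^{n+1}$, call a polynomial \emph{$w$-homogeneous} if all its monomials have the same weight when $z_t$ has weight $w_t$. Every divisor of a nonzero $w$-homogeneous polynomial is $w$-homogeneous, as one sees by comparing the parts of highest and lowest weight.

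\begin{lemma}[Rigidity]\label{lem:rigid}
If $F_\kappa$ is $w$-homogeneous, then $w_t$ is an affine function of $t$.
\end{lemma}
\begin{proof}
For $K=0$ and $K=1$ the equations are the irreducible Hankel determinants
\[
z_0z_2-z_1^2,\qquad z_0z_2z_4-z_0z_3^2-z_1^2z_4+2z_1z_2z_3-z_2^3 .
\]
Comparing their monomials gives $w_{t-1}+w_{t+1}=2w_t$ for $0<t<n$.

Let $K\ge2$. The polynomial $F_\kappa^*$ is $w$-homogeneous, and hence so is its divisor $F_{\kappa^-}$. By induction $w$ is affine on $\{0,\dots,n-2\}$. The reversal $t\mapsto n-t$ takes geometric sequences to geometric sequences, so it preserves $Y_\kappa$. The same argument applied to the reversed weights shows that $w$ is affine on $\{2,\dots,n\}$. The two ranges share at least three points.
\end{proof}

\subsection{Limits of competing factorizations}\label{sec:limits}

In this subsection $K\ge2$, $z$ is a test point of $Y_\kappa$, and $\kappa'$ is a shape of size $K$ with $Y_{\kappa'}=Y_\kappa$. Let $\theta'$ be any parameter of shape $\kappa'$ over $\LL$ with $\Phi^n_{\kappa'}(\theta')=z$. Write $y^1,\dots,y^{\ell'}$ for its normalized factors and $r'_1,\dots,r'_{\ell'}$ for their orders. Then
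\begin{equation}\label{compete}
z_t=z_0\,(z_1/z_0)^t\prod_iy^i_t,\qquad \sum_iv(y^i_t)=v(z_t)\qquad(0\le t\le n).
\end{equation}

\begin{lemma}\label{lem:bounded}
$v(y^i_t)=0$ for every $i$ and every $t\le n-2$.
\end{lemma}
\begin{proof}
Fix $i$ and put $w_t=v(y^i_t)$ for $t\le n$. Choose $N$ so that these $y^i_t$ lie in $\CC((s^{1/N}))$. For $\tau\in\CC^*$, the substitution $s^{1/N}\mapsto\tau s^{1/N}$ is an automorphism of this field over $\CC$. It therefore takes $y^i$ to another point of $E^n_{r'_i}$.

Make this substitution in the $i$th factor of \eqref{compete} only. By Lemma~\ref{lem:E}, the new product still lies on $Y_{\kappa'}=Y_\kappa$. It has the valuations \eqref{vals}, and its leading coefficients are $\tau^{Nw_t}\zeta_t$. By (A),
\[
F_\kappa^*(\tau^{Nw_0}\zeta_0,\dots,\tau^{Nw_n}\zeta_n)=0\qquad\text{for all }\tau\in\CC^*.
\]
So each $w$-homogeneous component of $F_\kappa^*$ vanishes at $\zeta$. By (B), $F_{\kappa^-}$ divides a nonzero such component, and is therefore $w$-homogeneous. By Lemma~\ref{lem:rigid}, $w$ is affine on $\{0,\dots,n-2\}$. Since $w_0=w_1=0$, it vanishes there.
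\end{proof}

We may now define $\bar y^i=(\bar y^i_0,\dots,\bar y^i_{n-2})$. It lies in $E^{n-2}_{r'_i}$, because that variety is closed. Taking residues in \eqref{compete} gives
\begin{equation}\label{limit}
\bar z_t=\bar z_0\,(\bar z_1/\bar z_0)^t\prod_i\bar y^i_t\quad(t\le n-2),\qquad\text{where }\bar z:=(\bar z_0,\dots,\bar z_{n-2})=\Phi^{n-2}_{\kappa^-}(\xi).
\end{equation}
The next lemma says that a factor with a pole loses a state in the limit.

\begin{lemma}\label{lem:drop}
Suppose $e\in\{n-1,n\}$ is the first index with $v(y^i_e)<0$. Then $(\bar y^i_0,\dots,\bar y^i_{e-2})\in E^{e-2}_{r'_i-1}$.
\end{lemma}
\begin{proof}
Write $r=r'_i$. Scale a recurrence \eqref{rec} for $y^i$ so that $\min_kv(q_k)=0$. Since $e\ge r+1$, one of its equations ends at index $e$. That equation gives $v(q_{r+1}y^i_e)\ge0$, so $\bar q_{r+1}=0$ and $(\bar q_0,\dots,\bar q_r)\ne0$. The earlier equations reduce to $\sum_{k\le r}\bar q_k\bar y^i_{t+k}=0$ for $0\le t\le e-r-2$. These are the equations that define $E^{e-2}_{r-1}$.
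\end{proof}

\begin{lemma}\label{lem:penult}
$v(y^i_{n-1})=0$ for every $i$.
\end{lemma}
\begin{proof}
These valuations sum to zero. If the lemma fails, we may therefore assume $v(y^1_{n-1})<0<v(y^2_{n-1})$. By Lemma~\ref{lem:drop}, $\bar y^1$ lies in
\[
W_1=E^{n-3}_{r'_1-1}\times\Af^1,\qquad \dim W_1\le2r'_1-1 .
\]
For $i\ge2$, let $W_i$ be the smallest variety over $\Qb$ that contains $\bar y^i$. It is irreducible, of dimension at most $2r'_i$.

We claim that $\dim W_2\le2r'_2-1$. Choose $\dim W_2$ of the coordinates $y^2_0,\dots,y^2_{n-2}$ with algebraically independent residues. These coordinates, together with $y^2_{n-1}$, are algebraically independent. Otherwise, dividing a relation by the largest possible power of $y^2_{n-1}$ and taking residues would give a relation among the residues. Since $y^2\in E^n_{r'_2}$ has transcendence degree at most $2r'_2$, the claim follows.

Let $W$ be the closure of the set of products of a geometric sequence with one point from each $W_i$. It is irreducible, and $\dim W\le2+(2K-2)=2K$. By \eqref{limit} it contains $\bar z$, which is a generic point of the $2K$-dimensional variety $Y_{\kappa^-}$. Hence $W=Y_{\kappa^-}$. But $W_1$ is stable under scaling of the last coordinate, and so is $W$. Thus $F_{\kappa^-}$ is homogeneous for the weights $(0,\dots,0,1)$, contradicting Lemma~\ref{lem:rigid}.
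\end{proof}

We also need to pass from limits of sequences to limits of their individual terms. This is a form of Prony's method.

\begin{lemma}\label{lem:prony}
Let $y_t=\sum_{u=1}^{k'}\tilde c_u\tilde a_u^t$ be a sequence over $\LL$ with $v(y_t)\ge0$ for $t\le n-1$. Suppose that $\bar y_t=\sum_{u=1}^kc_ua_u^t$ for $t\le n-2$, with the $c_u$ nonzero and the $a_u$ distinct, and that $k+k'\le n-1$. Assume either
\begin{itemize}
\item[(a)] $k'=k$, or
\item[(b)] $k'=k+1$ and $v(y_n)<0$.
\end{itemize}
Then, after reordering, $(\tilde c_u,\tilde a_u)$ has residue $(c_u,a_u)$ for $u\le k$. In case (b) the remaining term is $\tilde c\,\tilde\ep^{\,n-1-t}$ with $v(\tilde c)\ge0$ and $v(\tilde\ep)>0$.
\end{lemma}
\begin{proof}
The coefficients of
\[
q(T)=\prod_{v(\tilde a_u)\ge0}(T-\tilde a_u)\prod_{v(\tilde a_u)<0}(1-T/\tilde a_u)
\]
have nonnegative valuation and give a recurrence for $y$. Its first $k$ equations involve only indices up to $k+k'-1\le n-2$. Their residues are $\sum_uc_u\bar q(a_u)a_u^t=0$ for $0\le t<k$. So every $a_u$ is a root of $\bar q$, and after reordering $\tilde a_u$ has residue $a_u$ for $u\le k$.

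In case (b), the last ratio has negative valuation. Otherwise $q$ would be monic, and the recurrence would give $v(y_n)\ge0$. Write the last term as $\tilde c\,\tilde\ep^{\,n-1-t}$, with $v(\tilde\ep)>0$. Apply $\prod_{u\le k}(T-\tilde a_u)$, with $T$ acting as the shift, to $y_{n-1-k},\dots,y_{n-1}$. The result has nonnegative valuation and equals $\tilde c\prod_{u\le k}(1-\tilde a_u\tilde\ep)$. Hence $v(\tilde c)\ge0$, and the last term has residue $0$ for $t\le n-2$.

In both cases, the equations for $t=0,\dots,k-1$ now form a Vandermonde system for $\tilde c_1,\dots,\tilde c_k$ whose matrix has invertible residue. Solving it shows that $\tilde c_u$ has residue $c_u$.
\end{proof}

\subsection{Identifiability: the induction}

\begin{prop}\label{prop:main}
Let $\kappa,\kappa'$ be shapes of size $K$, and let $\theta$ be a generic parameter of shape $\kappa$. If $\Phi^{2K+2}_{\kappa'}(\theta')=\Phi^{2K+2}_\kappa(\theta)$, then $\kappa'=\kappa$ and $\theta'$ is equivalent to $\theta$.
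\end{prop}
\begin{proof}
For $K\le1$ there is only one shape. It has at most one factor, whose normalization is $\hat z$. Let $K\ge2$ and assume the proposition for $K-1$. The hypothesis places a generic point of $Y_\kappa$ on $Y_{\kappa'}$, so $Y_\kappa=Y_{\kappa'}$.

\emph{Step 1: the limiting factorization.}
Take any predecessor $\kappa^-$ of $\kappa$, and its test point $z$. Since $z$ is generic on $Y_{\kappa'}$, it has a preimage of shape $\kappa'$ over $\LL$. Fix any such preimage and use the notation of Section~\ref{sec:limits}. As $v(z_n)=-1$, we may number the factors so that $v(y^1_n)<0$. By Lemmas~\ref{lem:bounded}, \ref{lem:drop} and~\ref{lem:penult},
\[
(\bar y^1,\dots,\bar y^{\ell'})\in E^{n-2}_{r'_1-1}\times\prod_{i\ge2}E^{n-2}_{r'_i}.
\]
This variety has dimension at most $2K-2$. Since $\bar z$ has transcendence degree $2K$, \eqref{limit} shows that the tuple has transcendence degree at least $2K-2$. So the tuple is generic, and by Lemma~\ref{lem:E} its entries are truncated normalized factors of the indicated orders.

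Thus \eqref{limit} exhibits $\bar z=\Phi^{n-2}_{\kappa^-}(\xi)$ as the image of a parameter whose shape is $\kappa'$ with $r'_1$ lowered. By induction, that shape is $\kappa^-$. Moreover, ignoring factors of order $0$, the $\bar y^i$ are the truncated normalized factors of $\xi$, under a matching that preserves orders.

\emph{Step 2: the shapes agree.}
Step 1 shows that every predecessor of $\kappa$ is a predecessor of $\kappa'$. It used only $Y_\kappa=Y_{\kappa'}$, so the converse holds too. We now use the simplest case of the reconstruction of partitions (see~\cite{PS}). If there are two distinct predecessors, the union of their Young diagrams is both $\kappa$ and $\kappa'$. If there is only one, both diagrams are rectangles, and they share at least $K-1$ boxes. Suppose they are distinct, say $a\times b$ and $a'\times b'$ with $a>a'$ and $b<b'$. Then $(a-a')b=a'(b'-b)=1$, so the shapes are $(2)$ and $(1,1)$. But the Hankel determinant $\det(z_{i+j})_{0\le i,j\le3}$ vanishes on $Y_{(2)}$ and not on $Y_{(1,1)}$, whose generic point is a sum of four geometric sequences with distinct ratios. Hence $\kappa=\kappa'$.

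\emph{Step 3: the factors agree.}
If $\ell=1$, the only normalized factor is $\hat z$. So assume $\ell\ge2$, which gives $r_j\le K-1$ for all $j$. The parameters that share their image with an inequivalent parameter form a constructible set. It therefore suffices to treat one generic $\theta$. We take the test parameter obtained by lowering a \emph{smallest} part $r_1$.

Apply Step 1 to an arbitrary preimage $\theta'$ of the test point. Lowering $r'_1$ and lowering $r_1$ give the same shape, so $r'_1=r_1$. If $r_1\ge2$, then $\kappa^-$ has only one part equal to $r_1-1$, so $\bar y^1$ is matched with $\hat f_1$. If $r_1=1$, both are the all-ones sequence. After renumbering the other factors,
\[
r'_j=r_j\quad\text{and}\quad\bar y^j_t=\hat f_j(t)\qquad\text{for all $j$ and all }t\le n-2 .
\]

Apply Lemma~\ref{lem:prony}(a) to $y^j$ for $j\ge2$, with $k=r_j+1$. Apply Lemma~\ref{lem:prony}(b) to $y^1$, with $k=r_1$. In both cases $k+k'\le2K$. Divide each $y^j$ by the term that corresponds to the constant term $1$ of $f_j$. The coefficient and the ratio of this term have valuation $0$, so the extra term of $y^1$ keeps its form. Absorbing the divisors into the prefactor, we obtain a parameter $\langle\tilde\xi,\tilde c,\tilde\ep\rangle$ equivalent to $\theta'$, with $v(\tilde c)\ge0$ and $v(\tilde\ep)>0$. The coefficients and ratios in the factors of $\tilde\xi$ have those of $\xi$ as residues. The same then holds for the prefactor, because it is determined by the factors and by $z_0,z_1$. Finally, the residue of \eqref{added} at $t=n-1$ shows that $\tilde c$ has residue $c$.

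So the points $P=(\xi,c,d\cdot s)$ and $\tilde P=(\tilde\xi,\tilde c,\tilde\ep)$ have the same residue $P_0=(\xi,c,0)$ and the same image under $\Psi$. Since $\Psi$ is regular at $P_0$, taking divided differences one coordinate at a time gives
\[
0=\Psi(\tilde P)-\Psi(P)=J\,(\tilde P-P),
\]
where $J$ is a matrix whose residue is the Jacobian of $\Psi$ at $P_0$. That Jacobian has full column rank by Lemma~\ref{lem:infty} and Corollary~\ref{cor:local}. Hence so does $J$, and $\tilde P=P$. Thus $\theta'$ is equivalent to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a parameter $\theta$ of shape $\kappa$ \emph{bad} if it is degenerate, or if $\Phi^n_\kappa(\theta)$ is also the image of an inequivalent parameter of size at most $K$. The bad set is constructible. A generic $\theta$ is not bad. Competitors of size $K$ are excluded by Proposition~\ref{prop:main}, and smaller ones by the fact that $\Phi^n_\kappa(\theta)$ has transcendence degree $2K+2$. So some nonzero polynomial vanishes on the bad set.

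The bad set is stable under scaling of $c_0$. Taking the coefficient of a suitable power of $c_0$, we may assume that the polynomial does not involve $c_0$. As the model varies, the other coordinates in \eqref{coords} fill a set with nonempty interior. The polynomial therefore pulls back to a nonzero rational function of the model. Let $\mathcal M$ have positive $\pi_{ju},\alpha_{ju}$ and not be a zero of this function. Any model with the same moments has $\mu_1>0$, so it is described by a parameter. If its size is at most $K$, it is equivalent to $\mathcal M$.
\end{proof}

\section{Models that cannot be identified}

\subsection{Preliminaries}

All parameters in this section are real and positive. Such a parameter comes from a model with all $\pi_{ju},\alpha_{ju}\in(0,1)$ provided that
\begin{equation}\label{valid}
z_0=1\qquad\text{and}\qquad a_0\prod_j\max(1,a_{j1},\dots,a_{jr_j})<1 .
\end{equation}
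Given finitely many positive parameters with the same image, we can arrange \eqref{valid} for all of them by a common rescaling of $c_0$ and of $a_0$. This preserves equality of images, inequivalence, and nonsingularity of the Jacobian. We may therefore ignore \eqref{valid} in the constructions.

\paragraph{Pairs of nearly identical experts.}
Take $2m$ binary latents, in $m$ pairs. Put $b_i=2i-1$. For small $h>0$, consider
\[
z_t=e^{A+Bt}\prod_{i=1}^m\prod_{k=1}^2\Bigl(1+h^2\gamma_{ik}\,e^{(b_i+h\beta_{ik})t}\Bigr).
\]
Write $M_{ip}=\sum_k\gamma_{ik}\beta_{ik}^p$ and $N_{ip}=\sum_k\gamma_{ik}^2\beta_{ik}^p$. Expanding the logarithm gives
\begin{equation}\label{expand}
\log z_t=A+Bt+\sum_{i=1}^m\left[e^{b_it}\sum_{p=0}^3h^{2+p}M_{ip}\frac{t^p}{p!}-e^{2b_it}\Bigl(\frac{h^4}2N_{i0}+h^5N_{i1}t\Bigr)\right]+O(h^6).
\end{equation}
Here and below, $O(h^p)$ means $h^p$ times a function that is analytic in all the variables near $h=0$. The exponents $0,b_i,2b_i$ are all distinct.

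For a single pair, let $G(\gamma,\beta)=(M_0,M_1,M_2,N_0)$. Its Jacobian determinant is
\[
\pm4\gamma_1\gamma_2(\gamma_2-\gamma_1)(\beta_2-\beta_1).
\]
So for $\rho,\lambda>0$, the map $G$ is nonsingular at both of the points
\begin{equation}\label{twins}
\gamma=\rho\,(1,2),\qquad\beta=\pm\lambda\,(2,-1).
\end{equation}
It takes the same value $(3\rho,0,6\rho\lambda^2,5\rho^2)$ at the two points.

Two factors $1+ca^t$ with $c>0$ and $a>1$ have the same normalization only if they are equal. Suppose $h$ is small and each pair is close to a point \eqref{twins}. In the $i$th pair, the factor with the smaller coefficient has $\log a>b_i$ for the sign $+$, and $\log a<b_i$ for the sign $-$. Different choices of signs therefore give inequivalent parameters.

\subsection{Exponentially many solutions with $2K+1$ observables}

\begin{theorem}\label{thm:lower}
Let $\kappa$ be a shape of size $K$ with $\ell\ge2$ parts. There is a nonempty open set of models of shape $\kappa$, each of which is one of $2^{\lfloor\ell/2\rfloor}$ pairwise inequivalent models of shape $\kappa$ with the same moments $\mu_1,\dots,\mu_{2K+1}$.
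\end{theorem}
\begin{proof}
Let $m=\lfloor\ell/2\rfloor$. It suffices to find $2^m$ positive, pairwise inequivalent parameters at which $\Phi_\kappa^{2K+1}$ is nonsingular and takes the same value. Indeed, after arranging \eqref{valid}, the inverse function theorem gives every model near the first a companion near each of the others, and inequivalence is an open condition.

Begin with $2m$ binary latents. By the confluent Vandermonde determinant, the $4m+2$ functions
\[
1,\quad t,\quad e^{b_it},\quad te^{b_it},\quad t^2e^{b_it},\quad e^{2b_it}\qquad(1\le i\le m)
\]
form a basis for the functions on $\{0,\dots,4m+1\}$. Expand $\log z$ in this basis and divide the coordinates by $1,1,h^2,h^3,h^4/2,-h^4/2$ respectively. By \eqref{expand}, the resulting map is
\[
(A,B,\gamma,\beta)\longmapsto\bigl(A,B,G(\gamma_1,\beta_1),\dots,G(\gamma_m,\beta_m)\bigr)+O(h),
\]
where $(\gamma_i,\beta_i)$ now denotes the $i$th pair. At $h=0$, the choices of signs in \eqref{twins}, with $\rho=\lambda=1$ and $A=B=0$, give $2^m$ nonsingular preimages of one point. By the implicit function theorem they persist for small $h>0$. These are the required parameters.

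Every shape with $\ell$ parts is reached from this one by adding states one at a time. So suppose that $\xi^1,\dots,\xi^{2^m}$ are as required for a predecessor $\kappa^-$ of $\kappa$, and let $n=2K+1$. Choose $c^\nu>0$ so that $g^\nu(n-1)(f_1^\nu(n-1)+c^\nu)$ is the same large number for all $\nu$. By Lemma~\ref{lem:infty}, $\Psi$ takes a common value at the points $(\xi^\nu,c^\nu,0)$ and is a local diffeomorphism at each. Change the last coordinate of this value from $0$ to a small $\delta>0$. By \eqref{last}, the nearby preimages all have $\ep>0$. They give positive parameters of shape $\kappa$ at which $\Phi^n_\kappa$ is nonsingular and takes a common value.

Suppose two of them were equivalent along a sequence $\delta\to0$. Pass to a subsequence on which the matching of factors is fixed. In the limit, the corresponding $\xi^\nu$ and $\xi^{\nu'}$ have the same multiset of normalized factors for $t\le n-2=2(K-1)+1$. These factors have order at most $K-1$, so they agree for all $t$. This contradicts the inequivalence of $\xi^\nu$ and $\xi^{\nu'}$.
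\end{proof}

\subsection{Exceptional models}

The next order of the same expansion shows that Theorem~\ref{thm:upper} cannot hold for every model, even when the latents are binary.

\begin{theorem}\label{thm:worst}
For every even $\ell\ge2$ there are two inequivalent nondegenerate models with $\ell$ binary latents and the same moments $\mu_1,\dots,\mu_{3\ell}$.
\end{theorem}
\begin{proof}
Let $\ell=2m$ and $Q(x)=(x-1)^2\prod_i(x-e^{b_i})^4(x-e^{2b_i})^2$. Since $\deg Q=6m+2$, the integral of $x^t/Q(x)$ around a large circle vanishes for $0\le t\le6m$. A root $x_0$ of multiplicity $k$ contributes $x_0^t$ times a polynomial in $t$ of degree $k-1$. The leading coefficient of this polynomial is positive, because the roots are positive and all multiplicities are even. So
\begin{equation}\label{relation}
R(t)+\sum_i\bigl(e^{b_it}P_i(t)+e^{2b_it}S_i(t)\bigr)=0\qquad(0\le t\le6m),
\end{equation}
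where $R$ and the $S_i$ are linear, the $P_i$ are cubic, and all leading coefficients are positive.

Define $z$ by taking $A=B=0$ and taking the $i$th pair from \eqref{twins}, with values $\rho_i,\lambda_i$ and the sign $+$. Define $z'$ by taking $(A,B)=-h^5(\eta_0,\eta_1)$ and taking for the $i$th pair the solution, near the point with the sign $-$, of
\[
G(\gamma'_i,\beta'_i)=G(\gamma_i,\beta_i)-(h^3\eta_{i0},\ h^2\eta_{i1},\ 2h\eta_{i2},\ -2h\eta_{i3}).
\]
Here the $\eta$'s are free real variables. At the points \eqref{twins} we have $M_3=\pm6\rho\lambda^3$ and $N_1=\mp2\rho^2\lambda$. Hence \eqref{expand} gives
\begin{align*}
\frac{\log z_t-\log z'_t}{h^5}=\eta_0+\eta_1t&+\sum_ie^{b_it}\bigl(\eta_{i0}+\eta_{i1}t+\eta_{i2}t^2+2\rho_i\lambda_i^3t^3\bigr)\\
&+\sum_ie^{2b_it}\bigl(\eta_{i3}+4\rho_i^2\lambda_it\bigr)+O(h).
\end{align*}
Regard the right side, for $0\le t\le6m$, as a map from $(\eta,\rho,\lambda)$ to $\RR^{6m+1}$. The map $(\rho_i,\lambda_i)\mapsto(2\rho_i\lambda_i^3,4\rho_i^2\lambda_i)$ is a diffeomorphism of the positive quadrant. So at $h=0$ the right side has a zero, by \eqref{relation}. It is a submersion there, by the confluent Vandermonde determinant. The zero therefore persists for small $h>0$, and gives $z_t=z'_t$ for $t\le6m=3\ell$. The two parameters have opposite signs in \eqref{twins}, so they are inequivalent.
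\end{proof}

\section*{Open questions}

Our proof of uniqueness does not give an efficient way to find the model. The algorithmic question raised in~\cite{GKMSS} is not answered here, even with polynomially many observables.

The exceptional set in Theorem~\ref{thm:upper} is not explicit. It would be useful to have a checkable condition under which a given model is identified by $2K+2$ observables, together with bounds on the sensitivity to errors in the moments.

With $2K+1$ observables, Theorem~\ref{thm:lower} gives a lower bound on the largest number of isolated solutions. We do not know the true number, either for probability models or over $\CC$.

Finally, the induction uses the fact that the moments are indexed by an interval. An analogue for higher-dimensional index sets would apply to non-binary observables, and would settle further cases of Question~C of~\cite{AMO}.

\end{document}
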